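\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks[4]

\title{\LARGE \bf One Recursion for Distributed TD(0) with One-Shot Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Olshevsky that $N$ independent runs of TD(0), averaged once, achieve a linear speedup. We show that the average obeys the one-step inequality of a single run with the variance divided by $N$, up to a summable term caused by unequal starting points. The inequality comes from applying additivity of variance to an indefinite quadratic form. Summing it gives all three parts of the theorem, with the original constants or better ones. No mean-square convergence bound for an individual agent is needed.
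\end{abstract}

\section{Introduction}

Temporal difference (TD) learning \cite{sutton} estimates the value of a policy from sampled transitions. The cheapest way to parallelize it is to let $N$ agents work in isolation and then average their answers. Liu and Olshevsky \cite{LO} proved that, for TD(0) with linear function approximation and i.i.d.\ samples, this divides the leading variance term of the error by $N$.

The obstacle in proving such a result is that the noise in an agent's update grows with that agent's own error. It therefore seems that one must prove convergence of every agent before turning to their average. Our purpose is to show that this first stage can be skipped.

\subsection{Related Literature}

Asymptotic convergence of TD with linear features is due to \cite{TV}, and the style of finite-time analysis used here goes back to \cite{BRS}. We measure the error by the quadratic function identified in \cite{ollivier} for reversible chains and in \cite{split} in general. The same function is used in \cite{svrg} to bound the second moment of the update. Step-sizes that need not shrink with $1-\gamma$ are treated in \cite{LS,KB}. We claim no novelty for these facts about a single update, and reprove what we need in Proposition \ref{pro:one}.

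The proof in \cite{LO} derives a recursion for the average in which the errors of all the agents appear. For constant step-sizes, those errors are controlled by a second stochastic recursion. For decaying step-sizes, they are controlled by quoting a convergence theorem from \cite{BRS}, after which the first recursion is unrolled with a product estimate.

The closest work to ours, and the simplest earlier route to the speedup that we know, is that of Tian, Paschalidis and Olshevsky \cite{TPO}. They use independence to expand the squared error of the average into single-agent errors and products of expected errors. The former are bounded by a single-agent convergence theorem and the latter by a separate recursion. Their result concerns the last iterate with decaying step-sizes, and it covers Markov sampling and TD($\lambda$), which we do not. Their decomposition does not directly give the constant step-size bounds of \cite{LO}: in the notation below, inserting the single-agent bound leaves a term of order $\hat R_0/(N\alpha T)$, whereas the coefficient of $\hat R_0$ in \cite{LO} stays bounded as $\alpha\to0$. We take from \cite{TPO} the use of independence and of expected iterates.

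For stochastic gradient methods on quadratics with \emph{uniformly bounded} noise variance, it is shown in \cite{woodworth} that an average of local runs behaves as one run with reduced variance. Our Lemma \ref{lem:rec} is a counterpart for TD(0), where no uniform bound is available. Federated TD with heterogeneous agents is analyzed in \cite{scafflsa} through products of random matrices.

\subsection{Our contributions}

We prove the main theorem of \cite{LO} in full, for arbitrary starting points. The new step is to apply independence to the \emph{inequality that bounds the noise}, rather than to the error. That inequality is quadratic, so it passes from the agents to their average. The recursion for the average then closes by itself.

This removes the single-agent convergence analysis on which both \cite{LO} and \cite{TPO} rest. The resulting recursion serves all three step-size rules, and in each case it is solved by a telescoping sum.

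\section{Preliminaries}

We recall the setting of \cite{LO} and keep its notation.

\subsection{Markov Decision Processes}

Consider an MDP with finite state space $\mathcal S$, finitely many actions, rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. A fixed policy $\mu$ induces a transition matrix $P$ on $\mathcal S$.

\begin{assumption}\label{ass:mc}
$P$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be the stationary distribution and $D={\rm diag}(\pi)$. A \emph{sample} is a tuple $(s,s',r)$ obtained by drawing $s$ from $\pi$, acting according to $\mu$, and recording the next state and the reward. Both $s$ and $s'$ then have law $\pi$. For $V:\mathcal S\to\mathbb R$, set
\[
\|V\|_D^2=E[V(s)^2],\qquad
\|V\|_{\rm Dir}^2=\tfrac12E[(V(s)-V(s'))^2].
\]

\subsection{Temporal Difference Learning}

Value functions are approximated by $V_\theta(s)=\phi(s)^\top\theta$ with $\theta\in\mathbb R^K$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$, and write $\|\cdot\|$ for the Euclidean norm.

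\begin{assumption}\label{ass:features}
The columns of $\Phi$ are linearly independent, and $\|\phi(s)\|\le1$ for every $s$.
\end{assumption}

Fix a lower bound $\omega>0$ on the eigenvalues of $\Phi^\top D\Phi$. This matrix has trace at most one, so $\omega\le1$. The temporal difference of a sample at $\theta$ is
\[
\delta(\theta)=r-(\phi(s)-\gamma\phi(s'))^\top\theta .
\]
The limit $\theta^*$ of TD(0) is the solution of the projected Bellman equation $E[\delta(\theta^*)\phi(s)]=0$ \cite{TV}. This equation is all we use about $\theta^*$.

\subsection{The Distributed Model}

Agents $v=1,\dots,N$ execute Algorithm \ref{algo}. Their samples are independent across agents and across time. The starting points may be unequal, random and mutually dependent, provided they are independent of the samples. A bar denotes an average over agents, as in $\bar\theta(t)=\frac1N\sum_v\theta_v(t)$.

\begin{algorithm}[ht]
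\caption{Parallel TD(0) \cite{LO}}\label{algo}
\begin{algorithmic}[1]
\FOR{each agent $v$, starting from $\theta_v(0)$}
\FOR{$t=0$ to $T-1$}
\STATE Draw a sample $(s_v(t),s'_v(t),r_v(t))$, and let $\delta_v(t)$ be its temporal difference at $\theta_v(t)$.
\STATE Set $\theta_v(t+1)=\theta_v(t)+\alpha_t\delta_v(t)\phi(s_v(t))$.
\ENDFOR
\STATE Form the running average $\hat\theta_v(T)=\frac1{T+1}\sum_{t=0}^T\theta_v(t)$.
\ENDFOR
\STATE Output $\bar\theta(T)$ and $\hat\theta(T)=\frac1N\sum_v\hat\theta_v(T)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis of the Method}

The bounds involve the noise level at $\theta^*$ and the worst initial error,
\[
\sigma^2=E[\delta(\theta^*)^2],\qquad
\hat R_0=\max_vE\|\theta_v(0)-\theta^*\|^2 .
\]
We also define the quadratic form
\[
f(x)=(1-\gamma)\|V_x\|_D^2+\gamma\|V_x\|_{\rm Dir}^2 .
\]
Since $V_{\theta-\theta^*}=V_\theta-V_{\theta^*}$, the quantity $f(\theta-\theta^*)$ is the error measure of \cite{LO}. Finally, put
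\[
X_t=E\|\bar\theta(t)-\theta^*\|^2 ,
\]
and observe that $X_0\le\hat R_0$ by convexity.

\begin{theorem}[Liu and Olshevsky \cite{LO}]\label{thm:main}
Under Assumptions \ref{ass:mc}--\ref{ass:features} and the i.i.d.\ sampling described above, Algorithm \ref{algo} has the following guarantees.

(a) If $\alpha_t\equiv\alpha$ with $0<\alpha\le(1-\gamma)/8$, then
\begin{align*}
E[f(\hat\theta(T)-\theta^*)]\le{}&\frac1T\left(\frac{X_0}{2\alpha}+\frac{4\hat R_0}{1-\gamma}\right)\\
&+\frac{\alpha\sigma^2}{N}+\frac{8\alpha^2\sigma^2}{1-\gamma}.
\end{align*}

(b) If $T\ge64/(1-\gamma)^2$ and $\alpha_t\equiv1/\sqrt T$, then
\begin{align*}
E[f(\hat\theta(T)-\theta^*)]\le{}&\frac1{2\sqrt T}\left(X_0+\frac{2\sigma^2}N\right)\\
&+\frac{4\hat R_0+8\sigma^2}{(1-\gamma)T}.
\end{align*}

(c) If $\alpha_t=\frac{\alpha}{t+\tau}$, where $\alpha=\frac2{(1-\gamma)\omega}$ and $\tau=\frac{16}{(1-\gamma)^2\omega}$, then
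\[
X_{t+1}\le\frac{2\alpha^2\sigma^2/N}{t+\tau}+\frac{8\alpha^2\hat\zeta}{(t+\tau)^2}+\frac{(\tau-1)^4X_0}{(t+\tau)^4},
\]
with $\hat\zeta=\max\{2\alpha^2\sigma^2,\tau\hat R_0\}$.
\end{theorem}

The speedup is the factor $1/N$ on the leading term in $\sigma^2$. The proof gives somewhat more: in Eqs.\ (\ref{eq:a}) and (\ref{eq:c}) below, \emph{every} occurrence of $\sigma^2$ is divided by $N$. The factors $1/(1-\gamma)$ in parts (a) and (b) and the last term in part (c) also turn out to be unnecessary.

\section{Proof of the main result}

Let $\lambda=(1-\gamma)\omega$. Dropping the Dirichlet term from $f$ gives
\begin{equation}\label{eq:lower}
f(x)\ge\lambda\|x\|^2 .
\end{equation}
For the analysis we let the iteration run for all $t\ge0$. Each of the three step-size rules satisfies
\begin{equation}\label{eq:steps}
\alpha_t\le\frac18,\qquad\frac1{\alpha_{t+1}}-\frac1{\alpha_t}\le\frac\lambda2 ;
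\end{equation}
in part (c), this is because $\alpha_0=(1-\gamma)/8$ and $1/\alpha_t=\lambda(t+\tau)/2$.

We first record the standard facts about one update. Let $g(x)=\delta(\theta^*+x)\phi(s)$ be the update direction when the error is $x$, and let $A=E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top]$.

\begin{proposition}\label{pro:one}
For every fixed $x\in\mathbb R^K$:

(a) $E[g(x)]=-Ax$ and $x^\top Ax=f(x)$.

(b) $\|Ax\|^2\le2f(x)$ and $E\|g(x)\|^2\le2\sigma^2+4f(x)$.
\end{proposition}

\begin{proof}
Put $U=V_x(s)$, $U'=V_x(s')$ and
\[
\Delta=U-\gamma U'=(1-\gamma)U+\gamma(U-U').
\]
Then $g(x)=(\delta(\theta^*)-\Delta)\phi(s)$ and $Ax=E[\Delta\phi(s)]$, so $E[g(x)]=-Ax$. As $U$ and $U'$ have the same law, $E[U(U-U')]=\frac12E[(U-U')^2]$. Hence $x^\top Ax=E[U\Delta]=f(x)$.

By convexity of the square,
\[
E[\Delta^2]\le(1-\gamma)E[U^2]+\gamma E[(U-U')^2]\le2f(x).
\]
Part (b) follows, since $\|\phi(s)\|\le1$ gives $\|Ax\|^2\le E[\Delta^2]$ and $E\|g(x)\|^2\le2\sigma^2+2E[\Delta^2]$.
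\end{proof}

The next lemma is the recursion from which the whole theorem follows. Write $F_t=E[f(\bar\theta(t)-\theta^*)]$.

\begin{lemma}\label{lem:rec}
If the step-sizes satisfy Eq.\ (\ref{eq:steps}), there are numbers $\rho_t\ge0$ with $\sum_{t\ge0}\rho_t\le\hat R_0/\alpha_0$ such that
\begin{equation}\label{eq:rec}
X_{t+1}\le X_t-2\alpha_t(1-2\alpha_t)F_t+\alpha_t^2\,\frac{2\sigma^2+4\rho_t}{N}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:rec}]
Suppose first that the starting points are deterministic. Let $x_v(t)=\theta_v(t)-\theta^*$ and $g_v(t)=\delta_v(t)\phi(s_v(t))$, and define
\[
m_v(t)=E[x_v(t)],\qquad\rho_t=\frac1N\sum_vf(m_v(t)).
\]
Fix $t$. The pairs $Z_v=(x_v(t),g_v(t))$ are independent, because each is a function of one agent's samples. For any quadratic form $Q$, positive or not, we therefore have
\begin{equation}\label{eq:var}
EQ(\bar Z)=Q(E\bar Z)+\frac1{N^2}\sum_v\bigl(EQ(Z_v)-Q(EZ_v)\bigr),
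\end{equation}
since the cross terms between the centered vectors $Z_v-EZ_v$ have mean zero. We choose
\[
Q(x,g)=\|g\|^2-4f(x).
\]
Proposition \ref{pro:one}, applied conditionally on $x_v(t)$, gives $EQ(Z_v)\le2\sigma^2$ and $EZ_v=(m_v(t),-Am_v(t))$. It also gives $-4f(m)\le Q(m,-Am)\le0$ for every $m$. Thus $Q(E\bar Z)\le0$ and $-Q(EZ_v)\le4f(m_v(t))$, and Eq.\ (\ref{eq:var}) yields
\begin{equation}\label{eq:key}
E\|\bar g(t)\|^2\le4F_t+\frac{2\sigma^2+4\rho_t}N .
\end{equation}
Now $\bar x(t+1)=\bar x(t)+\alpha_t\bar g(t)$, and the mean of $\bar g(t)$ given the past is $-A\bar x(t)$. Squaring, we get
\[
X_{t+1}=X_t-2\alpha_tF_t+\alpha_t^2E\|\bar g(t)\|^2 ,
\]
which together with Eq.\ (\ref{eq:key}) is Eq.\ (\ref{eq:rec}).

It remains to sum the $\rho_t$. Each sequence $m=m_v$ satisfies $m(t+1)=(I-\alpha_tA)m(t)$. By Proposition \ref{pro:one} and $2-2\alpha_t\ge\frac32$,
\[
\|m(t+1)\|^2\le\|m(t)\|^2-\tfrac32\alpha_tf(m(t)).
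\]
Dividing by $\alpha_t$ and applying Eq.\ (\ref{eq:lower}) to $\frac12f(m(t))$ gives
\[
f(m(t))\le\Bigl(\frac1{\alpha_t}-\frac\lambda2\Bigr)\|m(t)\|^2-\frac1{\alpha_t}\|m(t+1)\|^2 .
\]
When these inequalities are added, every $\|m(t)\|^2$ with $t\ge1$ has a nonpositive coefficient, by Eq.\ (\ref{eq:steps}). Hence
\begin{equation}\label{eq:rho}
\sum_{t\ge0}\rho_t\le\frac1{N\alpha_0}\sum_v\|x_v(0)\|^2 ,
\end{equation}
as required. For random starting points, apply the above conditionally on all of them, take expectations in Eqs.\ (\ref{eq:rec}) and (\ref{eq:rho}), and replace $\rho_t$ by its mean.
\end{proof}

The theorem is now obtained by summing Eq.\ (\ref{eq:rec}).

\begin{proof}[Proof of Theorem \ref{thm:main}]\leavevmode

\textbf{Proof of part (a):} Adding Eq.\ (\ref{eq:rec}) for $t=0,\dots,T$ gives
\[
2\alpha(1-2\alpha)\sum_{t=0}^TF_t\le X_0+\frac{2(T+1)\alpha^2\sigma^2+4\alpha\hat R_0}N .
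\]
Since $f$ is convex, $E[f(\hat\theta(T)-\theta^*)]\le\frac1{T+1}\sum_{t=0}^TF_t$. Therefore\footnote{The algorithm in \cite{LO} averages $T+1$ iterates, as here, while the proof there averages $T$ of them. Eq.\ (\ref{eq:a}) holds for that convention too. Stop the sum at $T-1$ and keep the term $X_T$. As $\|A\|\le2$, we have $X_T\ge F_T/2\ge2\alpha(1-2\alpha)F_T$, so the right-hand side of Eq.\ (\ref{eq:a}) even bounds $\frac1T\sum_{t=0}^TF_t$.}
\begin{multline}\label{eq:a}
E[f(\hat\theta(T)-\theta^*)]\\
\le\frac1{1-2\alpha}\left(\frac{X_0}{2\alpha T}+\frac{2\hat R_0}{NT}+\frac{\alpha\sigma^2}N\right).
\end{multline}
For $\alpha\le\frac18$ we have $\frac1{1-2\alpha}\le1+\frac{8\alpha}3\le\frac43$, so this is at most
\[
\frac{X_0}{2\alpha T}+\frac{4X_0+8\hat R_0}{3T}+\frac{\alpha\sigma^2}N+\frac{8\alpha^2\sigma^2}{3N}.
\]
Part (a) follows because $X_0\le\hat R_0$.

\textbf{Proof of part (b):} This is part (a) with $\alpha=1/\sqrt T$, which is at most $(1-\gamma)/8$ by the hypothesis on $T$.

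\textbf{Proof of part (c):} Let $k=t+\tau$. By Eq.\ (\ref{eq:lower}),
\[
2\alpha_t(1-2\alpha_t)F_t\ge\alpha_t\lambda X_t=2X_t/k .
\]
Multiplying Eq.\ (\ref{eq:rec}) by $k^2$ and using $k(k-2)\le(k-1)^2$, we find
\[
k^2X_{t+1}\le(k-1)^2X_t+\alpha^2\,\frac{2\sigma^2+4\rho_t}N .
\]
This telescopes. Since $t+1\le t+\tau$ and $\sum_j\rho_j\le\tau\hat R_0/\alpha$, the result is
\begin{equation}\label{eq:c}
X_{t+1}\le\frac{2\alpha^2\sigma^2/N}{t+\tau}+\frac{\tau^2X_0+4\alpha\tau\hat R_0/N}{(t+\tau)^2}.
\end{equation}
Finally, $\omega\le1$ implies $\tau=4\omega\alpha^2\le4\alpha^2$ and $\alpha\ge2$. The last numerator is therefore at most $(\tau+4\alpha)\tau\hat R_0\le6\alpha^2\hat\zeta$, which proves part (c).
\end{proof}

\noindent{\bf A common starting point.} If all agents start at the same point, the argument is shorter still. Given that point, $EZ_v=E\bar Z$ for every $v$, and Eq.\ (\ref{eq:var}) gives
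\[
EQ(\bar Z)\le\Bigl(1-\frac1N\Bigr)Q(E\bar Z)+\frac{2\sigma^2}N\le\frac{2\sigma^2}N .
\]
So Eq.\ (\ref{eq:rec}) holds with $\rho_t=0$: it is exactly the single-agent inequality with $\sigma^2/N$ in place of $\sigma^2$.

\section{Conclusion}

The linear speedup of one-shot averaging has a direct explanation. The bound on the second moment of a TD(0) update is a quadratic inequality, and an average of independent agents inherits it with the constant term divided by $N$. Once this is known, the average can be analyzed as though it were a single run. A natural question is whether the same device can shorten the analysis under Markov sampling in \cite{TPO}, where Eq.\ (\ref{eq:var}) remains valid but Proposition \ref{pro:one} can no longer be applied conditionally on the current iterate.

\end{document}
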